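# Random Instances of the Multiple Bipartite Complete Matching Vertex Blocker Problem: Two Thresholds, Integrality Gap and Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiple Bipartite Complete Matching Vertex Blocker Problem (MBCMVBP) divides workers among shifts so that every shift tolerates as many absences as possible. Published experiments show that Branch-and-Cut is fast on sparse and on dense random instances, and slow in between. We prove such a pattern and locate its two thresholds. Our model has $n$ workers, about $\lambda n$ jobs in $m$ equal shifts, independent edges and expected job degree $d$, with $m\ge2$ and $\lambda\in(0,1)$ fixed. Let $c_m=m/(m-1-\ln m)$ and fix $\varepsilon>0$. The following holds with high probability, for a constant $C$. If $(1+\varepsilon)\ln n\le d\le(c_m-\varepsilon)\ln n$ or $d\ge(1-\lambda)n+C\sqrt n$, the rounded bound of the natural linear relaxation is attained in randomized polynomial time. If $(c_m+\varepsilon)\ln n\le d\le(1-\lambda)n-C\sqrt n$, its additive integrality gap is $\Theta(\sqrt d)$. In that range, Branch-and-Cut with variable branching needs $2^{\Omega(n)}$ nodes, even with all split cuts of rank up to a small multiple of $\sqrt d$.

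*Keywords:* matching blocker problem, random bipartite graph, threshold, integrality gap, Branch-and-Cut

## 1. Introduction

Let $G=(U\cup V,E)$ be a bipartite graph between jobs $U$ and workers $V$. Its *surplus* is the minimum of $|N(S)|-|S|$ over the non-empty sets $S\subseteq U$. By Hall's theorem, this is the number of arbitrary absences that a complete matching on $U$ can survive. Given a partition of $U$ into shifts $U_1,\dots,U_m$, the MBCMVBP asks for a partition $V_1,\dots,V_m$ of $V$ maximizing the smallest surplus of the graphs $G[U_i\cup V_i]$.

Laroche, Marchetti, Martin, Nagih and Róka [13] introduced this problem, proved it strongly NP-hard, and solved random instances by Branch-and-Cut. Their running times first rise and then fall with the density, and the peak moves to higher densities when workers are added. We ask whether this pattern is intrinsic to their formulation, and where the difficult range begins and ends.

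*Our contributions.* We answer both questions for independent edges, a fixed number of equal shifts and a fixed limiting ratio $|U|/|V|<1$ (Theorem 3). Three quantities compete: the minimum job degree $\delta$, the share $d/m$ of an average job's neighbors, and the number $(|V|-|U|)/m$ of spare workers per shift. When the first or the third is clearly the smallest, the root bound can be attained efficiently. When the second is clearly the smallest, variable branching with split cuts of rank at most $c\sqrt d$ needs exponentially many nodes, even if an optimal partition is supplied. The thresholds are $d\sim c_m\ln n$ and density $1-|U|/|V|$.

In the middle range we know the integer and fractional optima only up to $O(\sqrt d)$, which is the order of the gap itself. We therefore separate them without evaluating either. In every feasible partition, few jobs are nearly tight. A fractional exchange can help any small set of jobs at a moderate cost to the others, even after a linear number of suitably answered branchings.

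*Related work.* We know of no earlier probabilistic analysis of the MBCMVBP. Branch-and-Bound is polynomial, with good probability, on several models of random binary programs with a fixed number of constraints [4, 7]. Exponential lower bounds are known for random formulas, in resolution [6] and, for logarithmic clause width, in cutting planes [10, 11]. For such formulas the all-$\frac12$ point is feasible, whereas here the existence of a fractional point beating the optimum is the main issue. For two shifts, the single-job constraints resemble the binary perceptron [8] and friendly bisections [15], where the cited works study the existence of integer solutions.

Several of our tools are borrowed. The rounding in Lemma 8 adapts the spectral argument of Potukuchi [16]. Lemma 6 is a one-sided sparse statement in the spirit of Kashin [12]. The passage from the gap to a length bound uses closures in expanders [1], random restrictions [3], the width game [2] and a protection argument as in [5].

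*Organization of the paper.* Section 2 fixes the model and the proof system. Section 3 states the main theorem and describes typical instances. Section 4 studies the relaxation. Section 5 proves the theorem and compares it with the experiments of [13].

## 2. Basic notions and definitions

*Assignments.* Let $M=\{1,\dots,m\}$, and let $i(u)$ be the shift of job $u$. A *fractional assignment* is a vector $x\in[0,1]^{V\times M}$ with $\sum_i x_v^i=1$ for all $v$. The integer ones are the partitions. We write $x^i(X)=\sum_{v\in X}x_v^i$ and $(Dx)_u=x^{i(u)}(N(u))$. The *value* of $x$ is the largest $z$ such that
$$x^i(N(S))\ge|S|+z\qquad\forall i\in M,\ \emptyset\ne S\subseteq U_i.\tag{1}$$
These are the inequalities of the natural formulation of [13]. Let $k^*$ and $z^*$ be the largest values of a partition and of a fractional assignment. Taking singletons, or summing (1) over the sets $U_i$, gives
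$$k^*\le z^*\le\min\{\delta-1,\ (|V|-|U|)/m\}.\tag{2}$$

*Random instances.* Fix $m\ge2$ and $\lambda\in(0,1)$. Let $|V|=n$ and $|U_i|=\ell=\lfloor\lambda n/m\rfloor$. Each edge is present independently with probability $p=p(n)$, and $d=pn$. An event holds *whp* if its probability tends to 1. Constants never depend on $n$ or $p$, and $n$ is assumed large. Algorithms are given the parameters of the model.

*Split cuts.* For an integer vector $\pi$ and an integer $\pi_0$, remove the slab $\pi_0<\pi x<\pi_0+1$ from a polytope $P$ and take the convex hull. The intersection of all these hulls is the *split closure* of $P$. Its $r$-th iterate is denoted by $P^{(r)}$. Split cuts include Chvátal–Gomory, mixed-integer rounding and lift-and-project cuts.

*Certificates.* A *fixing* is an equation $x_v^i=0$ or $x_v^i=1$. For a set $\Gamma$ of fixings, let $P_\Gamma$ consist of the fractional assignments that satisfy $\Gamma$ and have value at least $k^*+1$. A *certificate of rank $r$* is a sequence of sets of fixings, ending with $\emptyset$, in which each member $\Gamma$ is of one of two kinds:

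- *pruned:* $P_\Gamma^{(r)}=\emptyset$;
- *branched:* for some variable, each of $\Gamma\cup\{x_v^i=0\}$ and $\Gamma\cup\{x_v^i=1\}$ contains an earlier member.

A Branch-and-Cut tree that proves optimality by variable branching and split cuts of rank at most $r$ gives a certificate with at most one member per node. Certificates are more general than trees, since a refuted set can be reused.

Besides Chernoff bounds, we use two published results. Let $A$ be the biadjacency matrix of $G$ and $J$ the all-ones matrix. The first result is the case of [14, Theorem 5.2] that we need.

**Theorem 1 (Lei and Rinaldo).** *There is a constant $C_0\ge1$ such that, if $d\ge\ln n$, then whp the spectral norm of $A-pJ$ is at most $C_0\sqrt d$.*

**Theorem 2 (Lovett and Meka [9, Theorem 4]).** *Let $w\in[0,1]^j$ with $j\le n$. Consider polynomially many vectors $a_s\in\mathbb R^j$ and thresholds $\theta_s\ge0$ with $\sum_s e^{-\theta_s^2/16}\le j/16$. In randomized polynomial time one finds $w'\in[0,1]^j$ such that $|\langle a_s,w'-w\rangle|\le\theta_s\|a_s\|_2$ for all $s$, and at least $j/2$ coordinates of $w'$ are within $1/n$ of $\{0,1\}$.*

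## 3. Random instances of the MBCMVBP

Let $I(a)=1-a+a\ln a$ and $c_m=1/I(1/m)=m/(m-1-\ln m)$.

**Theorem 3.** *Fix $m\ge2$, $\lambda\in(0,1)$ and $\varepsilon>0$. There are constants $c,C>0$ such that the following statements hold whp.*

1. *If $(1+\varepsilon)\ln n\le d\le(c_m-\varepsilon)\ln n$, then $k^*=z^*=\delta-1$, and an optimal partition is found in polynomial time.*
2. *If $(c_m+\varepsilon)\ln n\le d\le(1-\lambda)n-C\sqrt n$, then*
$$d/m-C\sqrt d\le k^*,\qquad k^*+c\sqrt d\le z^*\le d/m+C\sqrt d,$$
*and every certificate of rank at most $c\sqrt d$ has length at least $e^{cn}$.*
3. *If $d\ge(1-\lambda)n+C\sqrt n$, then $k^*=\lfloor z^*\rfloor=\lfloor(|V|-|U|)/m\rfloor$, and an optimal partition is found in randomized polynomial time.*

If $p>1-\lambda/2$, delete edges independently to reach density $1-\lambda/2$. By (2), statement 3 for the thinned graph implies it for $G$. We therefore assume from now on that
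$$\ln n\le d\le(1-\lambda/2)n.$$

Fix in advance a partition $x^0$ of $V$ whose class sizes differ by at most one. Let $T_\gamma$ be the set of jobs with fewer than $(1-\gamma)d/m$ neighbors in some class of $x^0$. It contains all jobs of degree below $(1-\gamma)d$.

**Lemma 1.** *Fix $\gamma,\eta\in(0,1)$ and let $\rho=e^{-3/\gamma}$. There are positive constants $C(\eta)$ and $\beta(\eta)$ such that whp:*

- *(a) every job has degree at most $4d$, and $|N(S)|\ge(1+\lambda/2)d-o(n)$ for every pair $S$ of jobs;*
- *(b) $\sum_{u\in S}\deg u-|N(S)|\le\gamma d|S|$ for every $S\subseteq U$ with $d|S|\le\rho n$ or $|S|=1$;*
- *(c) $d|T_\gamma|=o(n)$;*
- *(d) $\sum_u\big((d-\deg u-C(\eta)\sqrt d)^+\big)^2\le\eta dn$;*
- *(e) for every integer $k\in[0,n]$ and every partition $x$ with classes of size at least $\ell$, at most $\eta n$ jobs satisfy $k\le(Dx)_u\le k+\beta(\eta)\sqrt d$.*

*Proof.* Item (a) follows from Chernoff bounds, since a pair has $(2-p)d$ neighbors in expectation. Item (c) follows from $\mathbb E|T_\gamma|\le mne^{-\gamma^2d/(3m)}$ and Markov's inequality.

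(b) Let $|S|=s$ with $sp\le\rho$. The left side is a sum of $n$ independent copies of $(Y-1)^+$, where $Y\sim\mathrm{Bin}(s,p)$. We have
$$\mathbb E\rho^{-(Y-1)^+}\le1+\sum_{j\ge2}(sp)^j\rho^{1-j}/j!\le1+sp.$$
Thus $S$ fails with probability at most $e^{sd}\rho^{\gamma ds}\le n^{-2s}$, and a union bound applies.

(d) The independent variables $Z_u=(d-\deg u-C\sqrt d)^+/\sqrt d$ satisfy $\Pr[Z_u>s]\le e^{-(s+C)^2/2}$ for $s\ge0$. Hence $\mathbb EZ_u^2\le2e^{-C^2/2}$ and $\mathbb EZ_u^4=O(1)$. Take $C$ large and apply Chebyshev's inequality.

(e) For fixed $x$, the $(Dx)_u$ are independent binomial variables of variance $\Omega(d)$. Each falls in the interval with probability at most $C'\beta$, where $C'$ depends only on $m$ and $\lambda$. The failure probability is at most $(n+1)m^n2^n(C'\beta)^{\eta n}$, which tends to 0 for small $\beta$. □

Theorem 1 gives a third upper bound on $z^*$. Any fractional assignment has a shift with $\|x^i\|_2^2\le x^i(V)\le n/m$, and then
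$$\sum_{u\in U_i}(Dx)_u\le\ell d/m+C_0\sqrt{d\ell n/m}.$$
So, for a constant $C_1$, whp
$$z^*+1\le d/m+C_1\sqrt d.\tag{3}$$

The next lemma reduces (1) to singletons, pairs and class sizes.

**Lemma 2.** *For every $\alpha\in(0,1)$ there is $p_1>0$ such that the following holds whp. Let $\alpha d-1\le z\le d$, and let $x$ be a fractional assignment such that:*

- *$(Dx)_u\ge z+1$ for all $u$;*
- *$x^i(V)\ge\ell+\max\{z,\alpha n\}$ for all $i$;*
- *if $p>p_1$, then $x^i(N(S))\ge z+\sqrt n$ for all $i$ and all pairs $S\subseteq U_i$.*

*Then $x$ has value at least $z$.*

*Proof.* Take $\gamma=\alpha/4$ in Lemma 1, and let $p_1=\alpha\rho/8$. Let $S\subseteq U_i$ with $|S|\ge2$. No edge joins $S$ to $V\setminus N(S)$, so Theorem 1 gives
$$|S|\,|V\setminus N(S)|\le C_0^2n^2/d.\tag{4}$$

*Case 1: $p\le p_1$.* Here $z\le\alpha\rho n/8$. If $|S|\le\rho/p$, Lemma 1(b) gives
$$x^i(N(S))\ge|S|(z+1-\gamma d)\ge\tfrac34|S|(z+1)\ge|S|+z.$$
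Otherwise, this estimate for a subset of size $\lfloor\rho/p\rfloor$ gives $x^i(N(S))\ge3\alpha\rho n/8$. That suffices if $|S|\le\alpha\rho n/4$. For larger $S$, (4) gives $x^i(N(S))\ge\ell+\alpha n-o(n)\ge|S|+z$.

*Case 2: $p>p_1$.* The third hypothesis covers $|S|\le\sqrt n$, and the second covers $N(S)=V$. Whp every worker has at least $p\ell/2$ neighbors in each shift, so any remaining set has $|S|\le(1-p_1/2)\ell$. By (4), $x^i(N(S))\ge\ell+z-O(\sqrt n)\ge|S|+z$. □

Branching may fix many neighbors of a single job. We protect such jobs by reserving workers for them.

**Definition 1.** Fix $\gamma$. For $S\subseteq U$ and $Q\subseteq V$, start from $T=S$ and repeatedly add a job with more than $2\gamma d$ neighbors in $Q\cup N(T)$. The final set is $T(S,Q)$, and $F(S,Q)=Q\cup N(T(S,Q))$.

Both sets are independent of the order of the additions, and both increase with $Q$.

**Lemma 3.** *Whp, whenever $2d|S|+|Q|/\gamma\le\rho n/2$, we have $|F(S,Q)|\le8d|S|+5|Q|/\gamma$. Moreover, one finds in polynomial time disjoint sets $W_u\subseteq N(u)$, for $u\in T(S,Q)$, with $|W_u|\ge\deg u-2\gamma d$.*

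*Proof.* We show that $d|T|\le2d|S|+|Q|/\gamma$ throughout the process. If this holds before an addition, then Lemma 1(b) applies after it. A worker of $Q$ enters $N(T)$ only once, so
$$2\gamma d(|T|-|S|)-|Q|\le\sum_{u\in T}\deg u-|N(T)|\le\gamma d|T|.$$
This restores the bound, and Lemma 1(a) then bounds $|F(S,Q)|$.

By Lemma 1(b), every non-empty $T'\subseteq T(S,Q)$ contains a job $u$ that shares at most $2\gamma d$ neighbors with the rest of $T'$. Starting from $T'=T(S,Q)$, put $W_u=N(u)\setminus N(T'\setminus\{u\})$, remove $u$, and repeat. □

**Definition 2.** Let $\xi$ assign a shift to each worker of a set $F$. A job $u$ is *served* if $\xi$ sends at least $\deg u-4\gamma d$ of its neighbors to $i(u)$. It is *open* if $\deg u\ge(1-\gamma)d$ and $|N(u)\cap F|\le2\gamma d$. We call $\xi$ *$(\gamma,\nu)$-safe* if $|F|\le\nu n$ and every job is served or open.

We abbreviate $T(Q)=T(T_\gamma,Q)$ and $F(Q)=F(T_\gamma,Q)$.

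**Observation 1.** Suppose Lemma 3 applies to $T_\gamma$ and $Q$. Consider an assignment of part of $F(Q)$ in which each job of $T(Q)$ is served or has at most $2\gamma d$ assigned neighbors. It extends to an assignment of $F(Q)$ that serves $T(Q)$ and leaves all other jobs open.

Indeed, send the unassigned part of each $W_u$ to $i(u)$, and assign the rest of $F(Q)$ arbitrarily. For $Q=\emptyset$, this produces a safe assignment $\xi_\emptyset$ of $o(n)$ workers.

## 4. The linear relaxation

In this section, $d\ge(c_m+\varepsilon)\ln n$. Since $\Pr[\deg u\le ad]\le e^{-dI(a)}$ for $0<a<1$, there is a constant $\varepsilon'>0$ such that whp
$$\delta\ge(1/m+\varepsilon')d.\tag{5}$$

### 4.1. Exchanges

An *exchange* is a vector $h\in\mathbb R^{V\times M}$ with $\sum_ih_v^i=0$ for all $v$ and $h^i(V)=0$ for all $i$. As $Jh^i=0$, Theorem 1 gives
$$\|Dh\|_2\le C_0\sqrt d\,\|h\|_2.\tag{6}$$
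Define
$$K=\{b\in\mathbb R^U:\|b\|_\infty\le d,\ \|b\|_2\le\sqrt{dn}\},\qquad\|y\|_*=\max_{b\in K}\langle b,y\rangle.$$
Note that $d\|y\|_\infty\le\|y\|_*\le\min\{d\|y\|_1,\sqrt{dn}\|y\|_2\}$. Restrictions of vectors on $U$ are extended by zeros.

**Lemma 4.** *Whp the following holds. Let $|F|\le\nu n$ with $\nu\le1/2$, and let $g\in[-1,1]^{F\times M}$ satisfy $\sum_ig_v^i=0$ for all $v\in F$. Then $g$ extends to an exchange $\bar g$ whose entries outside $F$ have absolute value at most $2\nu$. The restriction of $D\bar g$ to the jobs with at most $2\gamma d$ neighbors in $F$ lies in $\tau(\gamma,\nu)K$, where*
$$\tau(\gamma,\nu)=2\gamma+8\nu+C_0\sqrt{3m\nu}.$$

*Proof.* Put $\bar g_v^i=-g^i(F)/|V\setminus F|$ for $v\notin F$. For the jobs concerned, $|(D\bar g)_u|\le2\gamma d+8\nu d$. Finally, apply (6) with $\|\bar g\|_2^2\le3m\nu n$. □

We want to realize any demand $b\in K$, up to $O(\sqrt d)$, by a bounded exchange. We begin with a weak form of the dual statement. Let $c_0=\lambda/(48m)$.

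**Lemma 5.** *For each $\theta\in(0,1)$ there is a constant $C_\theta$ such that whp every $y\in\mathbb R_+^U$ admits an exchange $h$ with $\|h\|_\infty\le1$ and*
$$\langle y,Dh\rangle\ge c_0\|y\|_*-\theta n\|y\|_\infty-C_\theta\sqrt d\,\|y\|_1.$$

*Proof.* Fix $\lfloor n/2\rfloor$ disjoint pairs $(v,v')$ of workers. Let $\omega_1=1$ and $\omega_i=-1/(m-1)$ for $i>1$. Consider the exchanges with $h_v=-h_{v'}=\pm\omega$ on each pair, and zero elsewhere. The largest $\langle y,Dh\rangle$ among them is
$$\Psi(y)=\sum_{(v,v')}|X_{vv'}|,\qquad X_{vv'}=\sum_u\omega_{i(u)}y_u(A_{uv}-A_{uv'}).$$
The $X_{vv'}$ are independent copies of $X=\sum_u|\omega_{i(u)}|y_u\zeta_u$. Here the $\zeta_u\in\{0,\pm1\}$ are independent and symmetric, and each is nonzero with probability $q=2p(1-p)$.

Let $b\ge0$ attain $\|y\|_*$, and put $\varphi=b/(2d)$. Then
$$\mathbb E|X|\ge\mathbb E\big[X\sin\langle\varphi,\zeta\rangle\big]=\sum_u|\omega_{i(u)}|y_u\,q\sin\varphi_u\prod_{u'\ne u}\big(1-q(1-\cos\varphi_{u'})\big).$$
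Each product is at least $1-q\|\varphi\|_2^2/2\ge3/4$, and $\sin\varphi_u\ge2\varphi_u/3$. Hence $\mathbb E|X|\ge\lambda\|y\|_*/(4mn)$. Since also $\mathbb EX^2\le2p\|y\|_2^2$, we obtain
$$\mathbb E\Psi(y)\ge4c_0\|y\|_*,\qquad\sum_{(v,v')}\mathbb EX_{vv'}^2\le d\|y\|_2^2.\tag{7}$$

Normalize $\|y\|_*=1$. We may assume $\theta n\|y\|_\infty\le1$ and $C_\theta\sqrt d\|y\|_1\le1$, since otherwise $h=0$ works. Testing the largest multiple of $y$ that lies in $K$ gives
$$1\ge\min\{d\|y\|_2^2/\|y\|_\infty,\ \sqrt{dn}\|y\|_2\}.$$
In both cases, $d\|y\|_2^2\le1/(\theta n)$.

Let $\eta=c_0/(C_0\sqrt m)$. Round the entries of $y$ down to multiples of $\eta/(n\sqrt d)$, obtaining $\tilde y$. Then $\|y-\tilde y\|_2\le\eta/\sqrt{dn}$. Consequently $\|\tilde y\|_*\ge3/4$ and, by (6), $\Psi(y)\ge\Psi(\tilde y)-c_0$.

The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ shows that independent variables $Y_j\ge0$ satisfy
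$$\Pr\Big[\sum Y_j\le\sum\mathbb EY_j-a\Big]\le\exp\Big(-a^2\Big/\Big(2\sum\mathbb EY_j^2\Big)\Big)\qquad(a\ge0).$$
With (7), this gives $\Pr[\Psi(\tilde y)\le2c_0]\le e^{-c_0^2\theta n/2}$. There are at most $\binom{n+B}{B}$ possible vectors $\tilde y$, where $B=\lfloor n/(\eta C_\theta)\rfloor$. For large $C_\theta$, this is at most $e^{c_0^2\theta n/4}$. So whp $\Psi(y)\ge c_0$ for all the vectors $y$ considered. □

We remove the term $\|y\|_\infty$ by giving private workers to the jobs of largest weight.

**Lemma 6.** *There are constants $\gamma_0,\nu_0,C_2>0$ such that the following holds whp. For every $b\in K$ and every $F\subseteq V$ with $|F|\le\nu_0n$, some exchange $h$ vanishes on $F$, has $\|h\|_\infty\le C_2$, and satisfies*
$$(Dh)_u\ge b_u-C_2\sqrt d\quad\text{whenever }|N(u)\cap F|\le2\gamma_0d.$$

*Proof.* Take $\gamma=\gamma_0=c_0/16$. Choose $\nu_0\in(0,1)$ so small that Lemma 3 applies whenever $d|S|,|Q|\le\nu_0n$, and that $\tau(\gamma_0,\nu')\le c_0/4$ for $\nu'=(8+5/\gamma_0)\nu_0$. Put $\theta=c_0\nu_0/4$.

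Let $y\ge0$ be supported on the jobs concerned. Let $S$ index its $s=\lfloor\nu_0n/d\rfloor$ largest entries. Put $T=T(S,F)$ and $F'=F(S,F)$, so that $|F'|\le\nu'n$. Write $y=y_T+y'$, where $y_T$ is the restriction to $T$, and let
$$\Sigma=d\|y_T\|_1+\|y'\|_*.$$
Then $\Sigma\ge\|y\|_*$ and $\Sigma\ge(s+1)d\|y'\|_\infty\ge\nu_0n\|y'\|_\infty$.

Let $h'$ be given by Lemma 5 for $y'$. Define $g$ on $F'$ by $g_v=e_{i(u)}-\mathbf 1/m$ for $v\in W_u\setminus F$, and $g_v=0$ otherwise. Apply Lemma 4 to $(g-h')/2$ on $F'$, and add twice the result to $h'$. This gives an exchange $h$ equal to $g$ on $F'$, with $\|h\|_\infty\le2$ and
$$\langle y',Dh\rangle\ge\langle y',Dh'\rangle-\tfrac{c_0}2\|y'\|_*.$$
If $u\in T$ and $y_u>0$, then $N(u)\subseteq F'$, and (5) gives
$$(Dh)_u\ge\tfrac12(\deg u-4\gamma_0d)-\gamma_0d\ge\tfrac{c_0}2d.$$
Adding the two contributions, we get
$$\langle y,Dh\rangle\ge\tfrac{c_0}2\Sigma-\theta n\|y'\|_\infty-C_\theta\sqrt d\|y\|_1\ge\tfrac{c_0}4\langle y,b\rangle-C_\theta\sqrt d\|y\|_1.$$

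Multiply $h$ by $4/c_0$, and set $C_2=(4/c_0)\max\{2,C_\theta\}$. Every non-negative combination of the required inequalities now has a solution among the exchanges that vanish on $F$ and have $\|h\|_\infty\le C_2$. This set is compact and convex, so the minimax theorem gives a common solution. □

### 4.2. Completing a safe assignment

**Lemma 7.** *There are constants $\mu\in(0,1)$ and $C_3$ with the following property. Fix $t\in(0,1]$, and then sufficiently small $\gamma,\nu>0$. Whp, for every $(\gamma,\nu)$-safe assignment $\xi$ of a set $F$, every fractional assignment $x'$ and every $b\in\mu K$, some fractional assignment $x$ extends $\xi$ and satisfies:*

- *(a) $x^i(V)=(1-t)x'^i(V)+tn/m$;*
- *(b) $x^i(N(S))\ge(1-t)x'^i(N(S))+t(1+\lambda/4)d/m-|F|-o(n)$ for every pair $S$ of jobs;*
- *(c) $(Dx)_u\ge(1-t)(Dx')_u+t(d/m-C_3\sqrt d+b_u)$ for every open job;*
- *(d) $(Dx)_u\ge(1/m+\gamma)d$ for every served job.*

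*Proof.* Let $\mu=\lambda/(36mC_2)$ and $C_3=C(\mu^2)+1$, with $C(\cdot)$ from Lemma 1(d). We require
$$\gamma\le\min\{\gamma_0,\mu,\varepsilon'/5\},\qquad\nu\le\min\{\nu_0,t\lambda/(24m)\},\qquad\tau(\gamma,\nu)\le t\mu.$$
Let $x''=(1-t)x'+t\mathbf 1/m$, and let $\bar g$ be given by Lemma 4 for $g=\xi-x''$ on $F$. For open jobs, put
$$b'_u=(d-\deg u-C(\mu^2)\sqrt d)^+,\qquad b''_u=-(D\bar g)_u/t,$$
and put zero for the other jobs. Both vectors lie in $\mu K$.

After scaling, Lemma 6 gives an exchange $h$ that vanishes on $F$, has $\|h\|_\infty\le3\mu C_2=\lambda/(12m)$, and satisfies $Dh\ge b+b'+b''-\sqrt d$ on the open jobs.

Set $x=x''+\bar g+th$. It equals $\xi$ on $F$, and outside $F$ we have
$$x_v^i\ge(1-t)x_v'^i+t(1-\lambda/6)/m.$$
Thus $x$ is a fractional assignment. Item (b) follows from Lemma 1(a) and $(1-\lambda/6)(1+\lambda/2)\ge1+\lambda/4$. Items (a) and (c) hold by construction, and (d) follows from (5). □

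## 5. Algorithms and lower bounds

### 5.1. Sparse instances

*Proof of Theorem 3, statement 1.* Define $a\in(0,1)$ by $dI(a)=\ln n$. It stays in a compact subinterval of $(0,1/m)$. Job degrees are independent, and $\Pr[\deg u\le a'd]=e^{-(I(a')+o(1))d}$ uniformly on compact subintervals of $(0,1)$. Hence $\delta=(a+o(1))d$ whp.

Choose a constant $\gamma>0$ with $a+5\gamma\le1/m$ and $dI(a+5\gamma)\ge\frac34\ln n$. Call a job *low* if its degree is at most $(a+5\gamma)d$. This has probability at most $f=n^{-3/4}$, also when some edges are conditioned to be present. Whp:

- no two low jobs share a neighbor, since $n^3p^2f^2=o(1)$;
- no job $u$ has two neighbors that are each adjacent to a low job other than $u$, since $n^5p^4f^2+n^4p^4f=o(1)$.

Overwrite $x^0$ by $\xi_\emptyset$. An open job then has at least $(1/m-3\gamma)d$ neighbors in its shift, and a served job has at least $\deg u-4\gamma d$. So every job that is not low has at least $(a+\gamma)d$.

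Now move all neighbors of each low job to its shift. Every other job loses at most one neighbor, so $(Dx)_u\ge\delta$ for all $u$. Low jobs belong to $T_\gamma$, so only $o(n)$ workers have moved in total. Lemma 2 applies with $z=\delta-1$ and a small constant $\alpha$, since $p\to0$. Inequality (2) proves optimality. □

### 5.2. Rounding and dense instances

**Lemma 8.** *Whp, any fractional assignment can be rounded to a partition in randomized polynomial time, changing each $(Dx)_u$ by $O(\sqrt d)$, each $x^i(V)$ by $O(1)$, and each $x^i(N(S))$ with $|S|=2$ by $o(n)$.*

*Proof.* We proceed in stages $i=1,\dots,m-1$. For each worker not yet assigned, write $x_v=w_ve_i+(1-w_v)x'_v$, where $x'_v$ is a probability vector on the later shifts. The tracked quantities are affine in $w$, with coefficients in $[-1,1]$, and $(Dx)_u$ involves only $N(u)$. It suffices to round $w$ with the stated errors.

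Let $X$ be the current set of fractional coordinates, and $j=|X|$. Call a job *heavy* if $|N(u)\cap X|>pj+10C_0\sqrt d$. Theorem 1 gives $\sum_u(|N(u)\cap X|-pj)^2\le C_0^2dj$, so at most $j/100$ jobs are heavy.

While $j>n/\sqrt d$, apply Theorem 2 on $X$ with the following thresholds:

- $0$ for heavy jobs and for class sizes;
- $4\sqrt{\ln(100n/j)}$ for the other jobs;
- $4\sqrt{2\ln n}$ for pairs.

Its hypothesis holds because $j/50+2m\le j/16$. Round the coordinates that are within $1/n$ of an integer; over the whole stage, this costs at most 1 per quantity. Each application at least halves $j$ and changes $(Dx)_u$ by
$$O\Big(\sqrt{(pj+\sqrt d)\ln(100n/j)}\Big).$$
These errors sum to $O(\sqrt d+d^{1/4}\ln^{3/2}d)=O(\sqrt d)$. The errors on pairs sum to $O(\sqrt{n\ln n})$.

Once $j\le n/\sqrt d$, at most $j/100$ jobs have more than $(10C_0+1)\sqrt d$ neighbors in $X$. While $j\ge2m$, move in a nonzero direction that preserves these jobs and the class sizes, until another coordinate becomes integer. Round the last coordinates arbitrarily. In this phase, $(Dx)_u$ changes only after $u$ has $O(\sqrt d)$ fractional neighbors, and a pair changes by at most $n/\sqrt d$. □

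**Proposition 1.** *Let $(c_m+\varepsilon)\ln n\le d\le(1-\lambda/2)n$. For a constant $C_4$, a randomized polynomial algorithm whp finds a partition of value at least*
$$\min\{\lfloor n/m\rfloor-\ell,\ d/m-C_4\sqrt d\}.$$

*Proof.* Apply Lemma 7 with $t=1$, $b=0$ and $\xi=\xi_\emptyset$. It gives $x$ with $x^i(V)=n/m$, with $Dx\ge d/m-C_3\sqrt d$, and with $x^i(N(S))\ge(1+\lambda/4)d/m-o(n)$ for all pairs. Such a point is found by linear programming, maximizing the smallest pair sum under the other constraints.

Round it by Lemma 8, and move $O(1)$ workers so that every class has size at least $\lfloor n/m\rfloor$. Lemma 2 then applies with $\alpha=(1-\lambda)/(2m)$. □

Take $C=m(\max\{C_1,C_4\}+1)$. Proposition 1 and (2) prove statement 3 of Theorem 3. Proposition 1 and (3) give the two bounds involving $d/m$ in statement 2.

### 5.3. Integrality gap

**Proposition 2.** *In the range of statement 2, there is a constant $t>0$ with the following property. For sufficiently small fixed $\gamma,\nu>0$, whp every $(\gamma,\nu)$-safe assignment extends to a fractional assignment of value at least $k^*+t\sqrt d$.*

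*Proof.* Put
$$L=C_1+C_3+1,\qquad\eta=(\mu/L)^2,\qquad\beta=\beta(\eta),\qquad t=\beta/(\beta+L),$$
and let $z=k^*+t\sqrt d$. Let $x^*$ be an optimal partition. Its classes have size at least $\ell+k^*\ge\ell$, and $Dx^*\ge k^*+1$. By Lemma 1(e), the set
$$R=\{u:(Dx^*)_u\le k^*+1+\beta\sqrt d\}$$
has at most $\eta n$ elements. Hence $b=L\sqrt d\,\mathbf 1_R$ lies in $\mu K$. Apply Lemma 7 with this $b$ and with $x'=x^*$. We check the hypotheses of Lemma 2 for $\alpha=t(1-\lambda)/(2m)$, noting that $z=(1+o(1))d/m$.

*Single jobs.* A served job has $(Dx)_u\ge(1/m+\gamma)d\ge z+1$. For an open job, Lemma 7(c) and (3) give
$$(Dx)_u\ge(1-t)(Dx^*)_u+t\big(k^*+1-(L-1)\sqrt d+b_u\big).$$
If $u\in R$, this is at least $z+1$ because $b_u=L\sqrt d$. If $u\notin R$, it is at least $z+1$ because $(1-t)\beta=tL$.

*Class sizes.* The upper bound on $d$ and (3) give $n/m-\ell\ge k^*+\sqrt d$. Therefore
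$$x^i(V)\ge\ell+(1-t)k^*+t(n/m-\ell)\ge\ell+\max\{z,\alpha n\}.$$

*Pairs.* Take $\nu\le t\lambda p_1/(8m)$. If $p>p_1$ and $S\subseteq U_i$ is a pair, Lemma 7(b) and (3) give
$$x^i(N(S))\ge k^*+t\lambda d/(4m)-\nu n-o(n)\ge z+\sqrt n.\qquad\square$$

Applying Proposition 2 to $\xi_\emptyset$ gives $z^*\ge k^*+t\sqrt d$.

### 5.4. Branch-and-Cut

A round of split cuts consumes only a bounded part of this gap.

**Lemma 9.** *If a fractional assignment $x$ satisfies $\Gamma$ and has value at least $k^*+1+2mr$, then $x\in P_\Gamma^{(r)}$.*

*Proof.* Suppose $x$ lies in a slab $\pi_0<\pi x<\pi_0+1$. We write $x$ as a convex combination of fractional assignments $x'$ outside the slab, each with support contained in that of $x$ and with $\frac12\|x'-x\|_1\le2m$. Such points satisfy $\Gamma$ and lose at most $2m$ in value, so the lemma follows by induction on $r$.

For each $v$, choose $i_v$ with $x_v^{i_v}\ge1/m$. Using the equations $\sum_ix_v^i=1$, we may assume $\pi_v^{i_v}=0$. Let $w_v$ be the sum of the $x_v^i$ with $\pi_v^i\ne0$, and let $w=\sum_vw_v$.

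*Case 1: $w\ge m$.* Put $h_v^i=\operatorname{sgn}(\pi_v^i)x_v^i/w$ for $i\ne i_v$, and choose $h_v^{i_v}$ so that $\sum_ih_v^i=0$. Both $x+h$ and $x-h$ are fractional assignments, and $\frac12\|h\|_1\le1$. Since $\pi h\ge1$, both lie outside the slab.

*Case 2: $w<m$.* There is a random set $Y\subseteq V$ with $|Y|\le m$ and $\Pr[v\in Y]=w_v$. For $v\in Y$, assign $v$ to a shift $i$ with $\pi_v^i\ne0$, chosen with probability $x_v^i/w_v$. For $v\notin Y$, set those coordinates to zero and divide the others by $1-w_v$. The resulting point satisfies $\mathbb Ex'=x$, $\pi x'\in\mathbb Z$ and $\frac12\|x'-x\|_1\le|Y|+w\le2m$. □

*End of the proof of Theorem 3.* Fix $t,\gamma,\nu$ as in Proposition 2, and a graph satisfying all the preceding conclusions. Choose a constant $\chi\in(0,\gamma/4]$ such that, whenever $|Q|\le4\chi n$, Lemma 3 applies to $T_\gamma$ and $Q$ and gives $|F(Q)|\le\nu n$. Let
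$$c=\min\{t/(4m),\ \chi^2/(9m)\}.$$
Suppose that some certificate of rank at most $c\sqrt d$ has length below $e^{cn}$. Call a member *wide* if it involves more than $\chi n$ workers.

**Claim 1.** *There is an assignment $\xi_0$ of a set $Q_0$ with $|Q_0|\le2\chi n$ such that $\xi_0$ violates every wide member, and every job has at most $2\gamma d$ neighbors in $Q_0$.*

*Proof.* Select each worker independently with probability $\chi$, and give it a uniform shift. A worker involved in $\Gamma$ violates one of its fixings with probability at least $\chi/m$. So a given wide member is violated by at least $\chi^2n/(2m)$ workers, except with probability $e^{-\chi^2n/(8m)}$. Whp this holds for all wide members, and at most $2\chi n$ workers are selected.

A job has more than $2\gamma d$ selected neighbors with probability at most $e^{-\gamma d/3}$. In expectation, such jobs have at most $4dne^{-\gamma d/3}=o(n)$ neighbors in total. Deselect all these neighbors. Whp every wide member is still violated. □

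Let $Q_\Gamma$ consist of $Q_0$ and the workers involved in $\Gamma$. Call a member $\Gamma$ *good* if some assignment $\xi$ of $F(Q_\Gamma)$ extends $\xi_0$, satisfies $\Gamma$ and serves $T(Q_\Gamma)$. The last member $\emptyset$ is good by Observation 1.

Consider the first good member $\Gamma$, with its assignment $\xi$. By Claim 1 it is not wide, so $|Q_\Gamma|\le3\chi n$ and $\xi$ is safe. By Proposition 2 and Lemma 9, $\Gamma$ is not pruned. It is therefore branched on some variable $x_v^i$.

Let $Q=Q_\Gamma\cup\{v\}$. By Observation 1, $\xi$ extends to an assignment of $F(Q)$ that serves $T(Q)$. This extension satisfies one of the two branches, and hence an earlier member $\Gamma'$ with $Q_{\Gamma'}\subseteq Q$. Its restriction to $F(Q_{\Gamma'})$ still serves $T(Q_{\Gamma'})\subseteq T(Q)$, because $F(Q_{\Gamma'})$ contains all neighbors of these jobs. Thus $\Gamma'$ is good, a contradiction. □

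### 5.5. Comparison with the experimental results

The upper threshold $1-|U|/|V|$ increases with $|V|$ when $|U|$ is fixed, as does the hardest density reported in [13]. Table 1 rearranges the runs without improvements from Tables 3 and 4 of that paper.

| Density minus $(1-\lvert U\rvert/\lvert V\rvert)$ | 0.025 | 0.067 | 0.114 | 0.125 | 0.167 | 0.214 |
|---|---|---|---|---|---|---|
| 300 jobs | 180.6 | 62.0 | 14.2 | 11.0 | 9.6 | 6.8 |
| 400 jobs | 223.8† | 46.4 | 11.0 | 10.4 | 9.8 | 6.4 |
| 500 jobs | 96† | 43.0 | 10.6 | 10.2 | 8.2 | 6.4 |

Table 1: Average number of inequalities (1) generated with five shifts. A dagger marks a running time above one hour.

Every row decreases with the distance to the threshold, and the only timeouts occur closest to it. This is only a consistency check. The instances are small, lie slightly above the threshold, and come from a generator with prescribed worker degrees.

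The algorithm of [13] can also use a further family of inequalities, numbered (44) there. For $m=2$, each of them follows from one inequality (1) or from the average of two, so Theorem 3 covers them. For $m\ge3$ we omit them, because they are not valid as printed. Take three one-job shifts with neighborhoods $\{1,2,3,4\}$, $\{3,\dots,7\}$ and $\{1,2\}$. The partition $\{3,4\},\{5,6,7\},\{1,2\}$ has value 1, but the inequality for the first two jobs reads $3\le5/2$.

## 6. Conclusion

For binomial instances with a fixed number of equal shifts, the easy–hard–easy behavior belongs to the natural formulation itself. Between expected degree $c_m\ln n$ and density $1-|U|/|V|$, and outside the two transition windows, the relaxation misses the optimum by $\Theta(\sqrt d)$. No variable selection rule, primal heuristic or family of split cuts of rank at most $c\sqrt d$ then avoids an exponential tree.

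Our lower bound does not cover branching on arbitrary disjunctions or cuts of larger rank. These cases remain open, as do the behavior inside the two windows and the case of a growing number of shifts.
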